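\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\St}{\mathcal S}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Partial Least Squares\\
A formula for the prediction error with a nearly optimal remainder}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaz\`ere, Loubes and Gamboa found an explicit formula for the residuals of
Partial Least Squares (PLS). They used it to bound the prediction error when
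the noise is small compared with the signal in every eigenvector direction. We
give a formula for the prediction error itself, valid for every design, every
signal and all numbers of components at once. Under Gaussian noise of level
$\sigma$, it determines $\|X\hat\beta_k-X\beta^*\|$ up to $\sigma$ times a power
of $\log n$, which is optimal apart from that power. The only unobserved term of
the formula does not depend on $k$. Hence the number of components can be chosen
from the data so as to match the best choice in hindsight, with leading constant
one and the same remainder.
\end{abstract}

\begin{center}
{\bf\small Keywords}\\[4pt]
Partial Least Squares, conjugate gradients, residual polynomials, prediction
error, degrees of freedom, oracle inequality.
\end{center}

\section{Introduction}

Partial Least Squares (PLS) regresses a response on a few directions which are
themselves built from the response. The method comes from chemometrics
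\citep{WO83}. It amounts to least squares on a Krylov subspace \citep{HE90}, or
to conjugate gradients on the normal equations \citep{PH02}. Since the subspace
is random, the prediction error has no simple decomposition into bias and
variance.

\citet[Theorem 4.1]{BLG14} expressed the PLS residuals through discrete
orthogonal polynomials. Their main statistical result, Theorem 5.3, bounds the
prediction error when the noise variance is $O(1/n)$ and the signal is bounded
below in every eigenvector direction. \citet{CF19} gave asymptotic rates for
random designs. For fixed designs, \citet{CGM24} proved a bound which requires
enough signal in each Krylov component and depends on the conditioning of the
Krylov basis. The closest results are those of \citet{HR24}, developed further
by \citet{HRS25}. They bound the error by an approximation term and a stochastic
term without a signal-to-noise condition. \citet{HR24} also give a stopping rule
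which attains the best such bound up to a constant factor and an additional
$\sigma^2\sqrt r$, where $r$ is the rank of the design. As they point out, this
is not a comparison with the best actual error, since their decomposition is
only an upper bound.

A two-sided evaluation is suggested by the criterion of \citet{MA73} and the
unbiased risk estimate of \citet{ST81}. The accuracy of these is understood for
ordered linear smoothers \citep{KN94} and for Lipschitz estimators \citep{BZ21}.
PLS is not linear, and its Lipschitz constant is not bounded over designs. Its
degrees of freedom were computed by \citet{KS11}, and \citet{FO25} showed that
they can take unreasonable values.

In this paper we insert an explicit oscillating factor in the degrees of
freedom. This gives a two-sided formula for the prediction error with no
condition on the signal, the spectrum or the number of components. Up to
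logarithms, the remainder is as small as for a single linear estimator.

Section \ref{s:frame} sets the framework. Section \ref{s:one} describes how a
residual depends on one coordinate of the response. Section \ref{s:main} contains
the main result and reduces it to two propositions. Section \ref{s:choice}
applies it to the choice of the number of components and gives lower bounds. The
remaining proofs follow the conclusion.

\section{The framework}\label{s:frame}

\subsection{Notation}
The Euclidean and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.
Vectors are multiplied coordinatewise, and $Fs=\{fs:f\in F\}$. The imaginary unit
is $\ii$. The letters $C,c$ denote positive absolute constants which may change
from line to line. We use Hoeffding's inequality, the bounded differences
inequality, symmetrization, and the Gaussian Poincar\'e and concentration
inequalities in their usual forms \citep{BLM13}.

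\subsection{The model}
We observe
\[
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
\]
where $\sigma>0$ is known and $X$ is a fixed $n\times p$ matrix of rank $r\ge1$.
Fix a spectral decomposition $XX^T=\sum_{j=1}^r\lambda_ju_ju_j^T$ with
$\lambda_j>0$, and let $d$ be the number of distinct $\lambda_j$. Put
$p_j=u_j^TX\beta^*$ and $\hat p_j=u_j^TY$. Almost surely no $\hat p_j$ vanishes.

\subsection{The PLS path}
For $0\le k\le d$, the estimator $\hat\beta_k$ minimizes $\|Y-X\beta\|$ over the
span of $(X^TX)^lX^TY$, $0\le l<k$ \citep{HE90}. Let
\[
F_k=\{(f(\lambda_j))_{j\le r}: f\text{ a polynomial},\ \deg f\le k,\ f(0)=0\},
\]
a subspace of $\R^r$ of dimension $k$. Then
$X\hat\beta_k=\sum_j(1-\hat Q_k(\lambda_j))\hat p_ju_j$, where the values
$(\hat Q_k(\lambda_j))_j$ of the residual polynomial minimize $\|q\hat p\|$ over
$q\in\mathbf 1+F_k$. We write $\hat\pi_{k,j}$ for the diagonal entries of the
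orthogonal projector onto $F_k\hat p$. They lie in $[0,1]$ and sum to $k$.

Following \citet{HR24}, we also allow real indices. For $t=k+\alpha$ with
$0<\alpha<1$, put $\hat\beta_t=(1-\alpha)\hat\beta_k+\alpha\hat\beta_{k+1}$, and
define $\hat Q_t$ in the same way. The prediction error, not divided by $n$, is
\[
L_t=\|X\hat\beta_t-X\beta^*\|^2,\qquad 0\le t\le d.
\]

\section{The residuals as functions of one coordinate}\label{s:one}

\subsection{A rational expression}
In the formula of \citet{BLG14}, $\hat Q_k(\lambda_j)$ is a ratio whose numerator
is free of $\hat p_j$ and whose denominator is affine in $\hat p_j^2$; see also
\citet[Corollary 3.4]{FO25}. We need this fact for arbitrary translates of $F_k$,
together with derivatives.

\begin{prop}\label{p:struct}
Let $0\le k<d$ and let $\mathcal A$ be a translate of $F_k$. For
$s\in(0,\infty)^r$, let $q$ minimize $\|qs\|$ over $\mathcal A$, let $\Pi$ be the
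orthogonal projector onto $F_ks$, and put $\pi_j=\Pi_{jj}$. These are smooth
functions of $s$, and the following hold.
\begin{enumerate}
\item[(i)] $s_j\,\partial q_j/\partial s_l=-2\Pi_{jl}q_l$.
\item[(ii)] There are smooth functions $a_j$ and $\kappa_j\ge0$, not depending on
$s_j$, such that
\[
q_j=\frac{a_j}{1+\kappa_j^2s_j^2},\qquad
\pi_j=\frac{\kappa_j^2s_j^2}{1+\kappa_j^2s_j^2}.
\]
\item[(iii)] $s_l\,\partial\kappa_j/\partial s_l=-P_{jl}\kappa_j$, where
$P_{jl}\ge0$ and $\sum_lP_{jl}\le1$.
\end{enumerate}
\end{prop}

\subsection{Link with the degrees of freedom}
With $\theta_j=\arcsin\sqrt{\pi_j}$, part (ii) gives
\begin{equation}\label{e:hol}
q_je^{2\ii\theta_j}=\frac{a_j}{(1-\ii\kappa_js_j)^2}.
\end{equation}
Put $\hat\theta_{k,j}=\arcsin\sqrt{\hat\pi_{k,j}}$. By part (i), the divergence of
$Y\mapsto X\hat\beta_k$, which is the quantity studied by \citet{KS11}, equals
\begin{equation}\label{e:dof}
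\mathrm{DoF}_k=\sum_{j=1}^r\bigl(1-\hat Q_k(\lambda_j)(1-2\hat\pi_{k,j})\bigr)
=\re\sum_{j=1}^r\bigl(1-\hat Q_k(\lambda_j)e^{2\ii\hat\theta_{k,j}}\bigr).
\end{equation}
The prediction error controls the products $\hat Q_k(\lambda_j)\hat p_j$, but not
the factors $\hat Q_k(\lambda_j)$. Directions in which $\hat p_j$ is small can
therefore dominate \eqref{e:dof}. Simply truncating them would create a bias.

The way out is that \eqref{e:hol} is holomorphic in $s_j$ on the upper
half-plane, so its frequencies are all nonnegative. Multiplying it by
$e^{\ii\Omega s_j}$ moves them beyond $\Omega$, where a Gaussian average damps
them by $e^{-\Omega^2/2}$. This is the damping familiar from Gaussian
deconvolution. The factor $(1-e^{\ii\Omega s_j})^2$ thus suppresses the small
values of $s_j$ and hardly changes the mean.

\section{A new expression for the prediction error}\label{s:main}

\subsection{Main result}
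Let $\Omega=\sqrt{2\log(2r)}$ and define the statistic
\begin{equation}\label{e:D}
D_t=\re\sum_{j=1}^r\bigl(1-e^{\ii\Omega|\hat p_j|/\sigma}\bigr)^2
\bigl(1-\hat Q_t(\lambda_j)\,e^{2\ii\hat\theta_{\lfloor t\rfloor,j}}\bigr).
\end{equation}

\begin{theorem}\label{t:main}
Put $\tilde L_t=\|Y-X\hat\beta_t\|^2+2\sigma^2D_t-\|\varepsilon\|^2$. There are
absolute constants $C$ and $\nu$ such that, for every $X$, $\beta^*$, $\sigma$ and
$x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{e:main}
|L_t-\tilde L_t|\le C\sigma(x+\log r)^\nu\sqrt{L_t+\sigma^2}
\qquad\text{for all }t\in[0,d],
\end{equation}
and
\begin{equation}\label{e:root}
\sup_{0\le t\le d}\Bigl|\,\|X\hat\beta_t-X\beta^*\|-\sqrt{(\tilde L_t)_+}\,\Bigr|
\le C\sigma(x+\log r)^\nu .
\end{equation}
\end{theorem}

The only unobserved term in $\tilde L_t$ is $\|\varepsilon\|^2$. Its part
orthogonal to the range of $X$ cancels against the residual. Replacing the other
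part by its mean gives a confidence band for the whole error curve.

\begin{cor}\label{c:band}
Let $\hat L_t=\bigl(\sum_j\hat Q_t(\lambda_j)^2\hat p_j^2+2\sigma^2D_t-r\sigma^2\bigr)_+$.
For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\sup_{0\le t\le d}\bigl|L_t^{1/2}-\hat L_t^{1/2}\bigr|
\le C\sigma\bigl((rx)^{1/4}+(x+\log r)^\nu\bigr).
\]
\end{cor}

\begin{proof}
We may assume $\nu\ge1/2$. We have
$|\hat L_t-(\tilde L_t)_+|\le|\sum_{j\le r}(u_j^T\varepsilon)^2-r\sigma^2|$, which
is at most $C\sigma^2(\sqrt{rx}+x)$ with probability at least $1-e^{-x}$. Combine
this with \eqref{e:root}.
\end{proof}

The width $\sigma r^{1/4}$ is the one known from honest confidence balls
\citep{LI89}.

Let us compare with Theorem 5.3 of \citet{BLG14}. It assumes $r=n$,
$\sigma^2=O(1/n)$ and $\min_jp_j^2\ge L>0$. Its upper bound for $L_k/n$ contains
the term $4\|X\beta^*\|^2\log n/(n^2L)\ge4\log n/n$. So it never bounds
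$(L_k/n)^{1/2}$ by less than $n^{-1/2}$, the order of the error of unregularized
least squares. Keep only the assumption $\sigma^2=O(1/n)$ and take $x=C\log n$.
Then \eqref{e:root} determines $(L_k/n)^{1/2}$ from both sides up to
$O(n^{-1}\log^\nu n)$, and Corollary \ref{c:band} does so from the data alone up
to $O(n^{-3/4}\log^{1/4}n)$. Neither remainder involves $k$ or the spectrum.
Unlike their bound, our expression is random, since it follows the realized
error.

\subsection{Reduction to two propositions}\label{s:red}
By scaling, take $\sigma=1$. Choose the signs of the $u_j$ so that $p_j\ge0$, and
write
\[
g_j=p_j,\qquad y_j=\hat p_j=g_j+z_j,\qquad s_j=|y_j|,\qquad
M(u)=(1-e^{\ii\Omega u})^2 .
\]
The $z_j$ are independent standard Gaussian variables. Put $\Lambda=x+\log r$ and
$\zeta=2\sqrt\Lambda$, so that $1\le\Omega\le\zeta$. From now on,
\[
u\lesssim v\quad\text{means}\quad u\le C\Lambda^Cv .
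\]
Replacing $x$ by a constant multiple of $\Lambda$ does not change this relation.
The event
\[
\mathcal E=\{|z_j|\le\zeta\text{ and }s_j\ge e^{-\Lambda}\text{ for all }j\}
\]
has probability at least $1-3e^{-x}$.

Fix $k<d$, and let $\Pi,\pi_j,\theta_j$ be as in Section \ref{s:one}. Changing the
signs of the $y_j$ affects neither the minimizer $q$ nor the $\pi_j$, so
$\theta_j=\hat\theta_{k,j}$. Define
\[
\gamma_j=\min(g_j,1),\qquad R=\sum_j\gamma_j^2,\qquad q_j^\circ=\mathbf 1\{g_j<1\},
\]
and, for $q\in\R^r$,
\begin{gather*}
L(q)=\|z-qy\|^2,\qquad W(q)=1+k+R+\|(q-q^\circ)s\|^2,\\
\Delta(q)=\langle z,z-qy\rangle-\re\sum_jM(s_j)(1-q_je^{2\ii\theta_j}).
\end{gather*}
If $k\le t<k+1$ and $q=(\hat Q_t(\lambda_j))_j$, then $L_t=L(q)$. Expanding
$\|Y-X\hat\beta_t\|^2$ gives $L_t-\tilde L_t=2\Delta(q)$.

\begin{prop}\label{p:key}
Let $\mathcal A$ be a deterministic translate of $F_k$, and let $q$ minimize
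$\|qs\|$ over $\mathcal A$. With probability at least $1-Ce^{-x}$ we have
$|\Delta(q)|\lesssim\sqrt{W(q)}$.
\end{prop}

\begin{prop}\label{p:W}
With probability at least $1-Ce^{-x}$ we have $W(q)\lesssim1+L(q)$ for all
$q\in\mathbf 1+F_{k+1}$ such that $qy\perp F_ky$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{t:main}]
For $t=k$, apply the two propositions with $\mathcal A=\mathbf 1+F_k$. To cover
all of $[k,k+1)$, we cut $\mathbf 1+F_{k+1}$ into translates of $F_k$.

Let $\|h\|_*^2=\sum_j(1+g_j^2)h_j^2$. Let $\bar q$ minimize $\|q-q^\circ\|_*$ over
$\mathbf 1+F_{k+1}$, and put $w^2=1+k+R+\|\bar q-q^\circ\|_*^2$. Choose
$f^*\in F_{k+1}$ which is $*$-orthogonal to $F_k$ and has $\|f^*\|_*=w$. These
objects are deterministic. The minimizer $q^b$ of $\|qs\|$ over $\bar q+bf^*+F_k$
satisfies
\[
q^bs=(I-\Pi)\bigl((\bar q+bf^*)s\bigr),
\]
so it is affine in $b\in\R$. For $k\le t<k+1$, the vector
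$q=(\hat Q_t(\lambda_j))_j$ lies in $\mathbf 1+F_{k+1}$ and satisfies
$qs\perp F_ks$. It is therefore one of the $q^b$.

We can write $\Delta(q^b)=\ell(1,b)$ and $W(q^b)=N(1,b)^2$, where $\ell$ is a
linear form on $\R^2$ and
\[
N(a,b)^2=a^2(1+k+R)+\bigl\|(I-\Pi)\bigl((a(\bar q-q^\circ)+bf^*)s\bigr)
-a\Pi(q^\circ s)\bigr\|^2 .
\]
On $\mathcal E$ we have $e^{-C\Lambda}\|h\|_*\le\|hs\|\le e^{C\Lambda}\|h\|_*$ for
every $h$. The vector inside the last norm is
$(a(\bar q-q^\circ)+bf^*+f)s$ for some $f\in F_k$, and these three summands are
$*$-orthogonal. This bounds $N$ from below. The triangle inequality and
$\|q^\circ\|_*^2\le2r$ bound it from above. Thus $w/K\le N\le Kw$ on the unit
circle, with $K=e^{C\Lambda}$.

Take $CK^2$ deterministic values of $b$ such that the directions of $\pm(1,b)$
form a $(4K^2)^{-1}$-net of the circle. If a unit vector $u$ maximizes $|\ell|/N$
and $u'$ is the nearest net point, then $N(u-u')\le N(u)/4$. Hence $|\ell|/N$ at
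$u'$ is at least $3/5$ of its maximum. Apply Proposition \ref{p:key} to these
values of $b$, with $x$ replaced by a large multiple of $\Lambda$. With
probability at least $1-Ce^{-x}$, we get $|\Delta(q^b)|\lesssim\sqrt{W(q^b)}$ for
all real $b$. Proposition \ref{p:W} then gives \eqref{e:main} on $[k,k+1)$.

For $t=d$ we have $L_d=\|z\|^2$ and $L_d-\tilde L_d=2(\|z\|^2-\sum_j\re M(y_j))$.
The variables $\re M(y_j)$ are independent, bounded by $4$, and have means within
$3e^{-\Omega^2/2}=3/(2r)$ of one. With probability at least $1-Ce^{-x}$, their sum
is within $C\sqrt{rx}$ of $r$ and $|\|z\|-\sqrt r|\le C\sqrt x$. Then
$|L_d-\tilde L_d|\lesssim\sqrt r\lesssim\sqrt{1+L_d}$.

Replacing $x$ by $x+\log(Cr)$ and taking a union over $k$ proves \eqref{e:main}.
Finally, if $a,b\ge0$, $u\ge1$ and $|a-b|\le u\sqrt{a+1}$, then
$|\sqrt a-\sqrt b|\le u+\sqrt u\le2u$. This gives \eqref{e:root}.
\end{proof}

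\section{Number of components and lower bounds}\label{s:choice}

\subsection{An oracle inequality}
Let $\mathcal T$ be $\{0,\dots,d\}$ or $[0,d]$. Let $\hat t\in\mathcal T$ be a
measurable minimizer, up to an additive $\sigma^2$, of the observable criterion
\[
\|Y-X\hat\beta_t\|^2+2\sigma^2D_t .
\]

\begin{theorem}\label{t:oracle}
For every $X$, $\beta^*$, $\sigma$ and $x\ge1$, with probability at least
$1-e^{-x}$,
\[
\|X\hat\beta_{\hat t}-X\beta^*\|\le\min_{t\in\mathcal T}\|X\hat\beta_t-X\beta^*\|
+C\sigma(x+\log r)^\nu .
\]
Moreover
$(\E L_{\hat t})^{1/2}\le(\E\min_{t\in\mathcal T}L_t)^{1/2}+C\sigma(1+\log r)^\nu$.
\end{theorem}

\begin{proof}
The criterion equals $\tilde L_t+\|\varepsilon\|^2$. Hence
$(\tilde L_{\hat t})_+^{1/2}\le(\tilde L_t)_+^{1/2}+\sigma$ for every
$t\in\mathcal T$, and we apply \eqref{e:root} twice. Since $\hat t$ does not depend
on $x$, integrating the tail and using Minkowski's inequality gives the second
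claim.
\end{proof}

Up to logarithms, this is the form of inequality obtained by \citet{KN94} for
ordered linear smoothers. Compared with Theorem 6.8 of \citet{HR24}, the benchmark
is the smallest actual error, the leading constant is one, and the rank enters
only through its logarithm. Their rule is cheaper to compute: it stops early,
whereas ours uses the spectral decomposition and the whole path.

\subsection{Optimality of the remainder}
The next proposition shows that only the logarithmic factors can be improved. Its
first part applies to each design separately.

\begin{prop}\label{p:lower}
Let $x\ge1$.
\begin{enumerate}
\item[(i)] For every design, every integer $0\le k<d$ and every statistic
$\Psi(Y)$, there is $\beta^*$ such that
\[
\PP\Bigl(\bigl|L_k-\Psi(Y)+\|\varepsilon\|^2\bigr|\ge
\sigma\sqrt{x(L_k+\sigma^2)}\Bigr)\ge ce^{-x}.
\]
\item[(ii)] Let $X=I_r$, with $r$ large enough in terms of $x$. For every
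integer-valued rule $\hat k(Y)$ there is $\beta^*$ such that
\[
\PP\Bigl(L_{\hat k}^{1/2}\ge\min_{k\in\{0,\dots,d\}}L_k^{1/2}+\sigma\sqrt x/2\Bigr)
\ge ce^{-x}.
\]
\end{enumerate}
\end{prop}

The oscillating factor in \eqref{e:D} cannot be dropped, even in dimension two.

\begin{prop}\label{p:sure}
Let $\check k$ minimize $\|Y-X\hat\beta_k\|^2+2\sigma^2\mathrm{DoF}_k$. Over
$2\times2$ designs with $d=2$ and over $\beta^*$, the supremum of
$\E L_{\check k}$ is infinite, although $\E L_2=2\sigma^2$.
\end{prop}

\section{Conclusion}
Up to a shift common to all numbers of components, the prediction error of PLS is
an explicit function of the data. The remainder is $\sigma(L_t+\sigma^2)^{1/2}$
times logarithms, whatever the design and the signal. We have not optimized the
exponent $\nu$, and Proposition \ref{p:lower} only shows that $\nu\ge1/2$. We do
not know whether $\log r$ can be removed. The proof uses Gaussian noise of known
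variance.

\section{Proof}

\subsection{Proof of Proposition \ref{p:struct}}
The minimizer is determined by the nondegenerate linear system
$\sum_jf_jq_js_j^2=0$, $f\in F_k$, so it is smooth, as is $\Pi$. Differentiating in
$s_l$ gives $\langle fs,s\,\partial_lq\rangle=-2f_ls_lq_l$. Since
$s\,\partial_lq\in F_ks$, this is (i).

If $k=0$, take $a_j=q_j$, $\kappa_j=0$ and $P=0$. If $k\ge1$, define $\kappa_j$ by
\[
\kappa_j^{-2}=\min\Bigl\{\sum_{l\ne j}f_l^2s_l^2:\ f\in F_k,\ f_j=1\Bigr\}.
\]
The constraint can be met because $\lambda_j>0$. The minimum is positive, since
otherwise a nonzero polynomial of degree less than $d$ would vanish at $0$ and at
$d-1$ distinct eigenvalues. The identity
$\pi_j=\max_{f\in F_k\setminus\{0\}}f_j^2s_j^2/\|fs\|^2$ gives the formula for
$\pi_j$, which shows that $\kappa_j$ is smooth. By (i) with $l=j$, the function
$a_j=q_j(1+\kappa_j^2s_j^2)$ has zero derivative in $s_j$. This proves (ii).
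Finally, $\kappa_j$ is nonincreasing in each $s_l$ and homogeneous of degree $-1$,
so Euler's identity gives (iii). \qed

\subsection{Proof of Proposition \ref{p:key}}
We average $\Delta$ over the signs of the $y_j$ and write the result as the
divergence of a vector field with small gradient. Three lemmas prepare this. The
first is a standard use of the change of variables formula, known in the Gaussian
case from \citet{RA74} and \citet{UZ00}.

\begin{lemma}\label{l:div}
Let $\eta$ have density $e^{-U}$ on $\R^r$, with $U$ of class $C^2$ and
$\nabla^2U\preceq4I$. Let $v:\R^r\to\R^r$ be locally Lipschitz, with
$\|v\|\le1/2$ and $\|\nabla v\|_{HS}\le1/2$ almost everywhere. Put
$\Div v=\tr\nabla v-\langle\nabla U,v\rangle$. Then
$\PP(|\Div v(\eta)|>u)\le2e^{1-u}$ for $u>0$.
\end{lemma}

\begin{proof}
The map $\eta\mapsto\eta+v(\eta)$ is a bi-Lipschitz bijection, so
$\int e^{-U(\eta+v)}\det(I+\nabla v)\,d\eta=1$. We have
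$U(\eta+v)\le U(\eta)+\langle\nabla U,v\rangle+2\|v\|^2$. The series of the
logarithm gives $\log\det(I+\nabla v)\ge\tr\nabla v-\|\nabla v\|_{HS}^2$. Hence
$\E e^{\Div v}\le e$. Apply Markov's inequality to $v$ and to $-v$.
\end{proof}

The other two lemmas concern one coordinate $y=g+z$ with $g\ge0$. If $\varphi$ is
the standard Gaussian density, then $s=|y|$ has density
$\psi(s)=\varphi(s-g)+\varphi(s+g)$, and $\E[y\mid s]=s\tanh(gs)$. Put
\begin{gather*}
\mu(s)=\frac s{1+s},\qquad J=\{s>0:|s-g|\le\zeta\},\\
T(s)=\E[zy\mid s]=s^2-gs\tanh(gs)=-s\psi'(s)/\psi(s).
\end{gather*}
We have $|T|\le s^2(1+g^2)$ and $|T|\le s|s-g|+1$. Using the first bound for
$s\le1$ and the second for $s\ge1$, we get, for all $s>0$,
\begin{equation}\label{e:TM}
|T|\le C(1+|s-g|)^2s\mu,\qquad\text{and also}\qquad
|M|\le C\Omega^2\mu^2\le C\Omega^2s\mu .
\end{equation}
For $\kappa\ge0$ let $E_\kappa(s)=s\mu(s)/(1+\kappa^2s^2)$. For all $s,s'>0$,
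\begin{equation}\label{e:ratio}
\frac{E_\kappa(s')}{E_\kappa(s)}\le\frac{1+s}{1+s'}\max\Bigl(1,\frac{s'^2}{s^2}\Bigr).
\end{equation}
Call \emph{envelope} a nonnegative linear combination of $1$, $\mu^2$ and
$E_\kappa$. Every envelope $E$ satisfies, for $s,s'\in J$,
\begin{equation}\label{e:env}
E(s')\lesssim E(s)\max(1,s'^2/s^2),\qquad\text{and hence}\qquad
\mu(s)^2\sup_JE\lesssim E(s).
\end{equation}

For a bounded continuous function $\xi$ on $J$, define
\[
[\xi]=\frac{\int_J\xi\psi}{\int_J\mu^2\psi},\qquad
\St\xi(s)=\frac1{\mu(s)\psi(s)}\int_{J\cap(0,s)}(\xi-[\xi]\mu^2)\psi .
\]
The function $\St\xi$ is locally Lipschitz on $(0,\infty)$, vanishes outside $J$,
and solves
\begin{equation}\label{e:stein}
\psi^{-1}(\mu\psi\,\St\xi)'=(\xi-[\xi]\mu^2)\mathbf 1_J .
\end{equation}
This is the equation of \citet{ST72} for the density $\psi$. We centre with
$\mu^2$ instead of a constant in order to preserve vanishing at the origin.

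\begin{lemma}\label{l:stein}
If $E$ is an envelope and $|\xi|\le E$ on $J$, then
$|\St\xi|+\mu|(\St\xi)'|\lesssim E$ in the interior of $J$.
\end{lemma}

\begin{proof}
Since $[g+1,g+2]\subset J$, we have $\int_J\mu^2\psi\ge c$. By \eqref{e:env},
$|\xi-[\xi]\mu^2|\lesssim E$ on $J$. Note that
$\varphi(s-g)\le\psi(s)\le2\varphi(s-g)$.

Let $s\le\max(g,1)$. For $s'\in J\cap(0,s)$ we have $\psi(s')\le C\psi(s)$ and
$E(s')\lesssim E(s)$. This interval has length at most
$\min(s,2\zeta)\lesssim\mu(s)$, so $|\St\xi(s)|\lesssim E(s)$.

Let $s>\max(g,1)$. The integral over all of $J$ is zero, so we may integrate over
$(s,g+\zeta)$ instead. There $\psi(s')\le2\psi(s)$ and $E(s')\lesssim E(s)$, while
$\mu(s)\ge1/2$. The same bound follows.

Finally $\mu(\St\xi)'=\xi-[\xi]\mu^2-(\mu'+\mu\psi'/\psi)\St\xi$ by
\eqref{e:stein}, and $|\psi'/\psi|=|T|/s\lesssim1$ on $J$.
\end{proof}

We apply $\St$ to the functions
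\begin{gather*}
A(s)=\E[z^2\mid s]-\re M(s),\\
B_\kappa(s)=\frac{T(s)}{1+\kappa^2s^2}-\re\frac{M(s)}{(1-\ii\kappa s)^2},\qquad
H_\kappa=\kappa\,\partial_\kappa B_\kappa .
\end{gather*}

\begin{lemma}\label{l:AB}
Let $\gamma=\min(g,1)$ and $\kappa\ge0$. The following bounds hold on $J$.
\begin{enumerate}
\item[(a)] $|A|\lesssim\gamma+\mu^2$ and $|B_\kappa|+|H_\kappa|\lesssim E_\kappa$.
\item[(b)] If $g<1$, then $|A-B_0|\lesssim g$, $|B_\kappa|\lesssim\mu^2$ and
$|B_\kappa-B_0|+|H_\kappa|\lesssim\kappa\mu^2$.
\item[(c)] $|[A]|\lesssim1/r$ and $|[B_\kappa]|\,\mu^2\lesssim E_\kappa/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Directly from the definition,
\[
|B_\kappa|\le\frac{|T|+|M|}{1+\kappa^2s^2},\qquad
|\partial_\kappa B_\kappa|\le\frac{2s(|T|+|M|)}{(1+\kappa^2s^2)^{3/2}} .
\]
With \eqref{e:TM}, this gives the bounds on $B_\kappa$ and $H_\kappa$ in (a). If
$g<1$, then $s\lesssim\mu\le1$ on $J$, and the last two bounds of (b) follow as
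well. The first follows from $A-B_0=g^2-gs\tanh(gs)$. These give the bound on $A$
when $g<1$. For $g\ge1$, use
\[
\E[z^2\mid s]=(s-g)^2+2gs(1-\tanh(gs))\le(s-g)^2+2 .
\]

For (c), first integrate over $(0,\infty)$. The real parts of $M(y)$ and of
$M(y)(1-\ii\kappa y)^{-2}$ are even in $y$. The derivative of $y/(1+\kappa^2y^2)$
is $\re(1-\ii\kappa y)^{-2}$. Gaussian integration by parts therefore gives
\[
\int_0^\infty A\psi=\re\E[1-M(y)],\qquad
\int_0^\infty B_\kappa\psi=\re\E\frac{1-M(y)}{(1-\ii\kappa y)^2},
\]
where $1-M(y)=2e^{\ii\Omega y}-e^{2\ii\Omega y}$. The first integral is at most
$3/(2r)$ in absolute value. For the second, let $\omega\in\{\Omega,2\Omega\}$. As
$(1-\ii\kappa y)^{-2}$ is bounded and holomorphic on the closed upper half-plane,
we may shift the contour by $\ii\omega$:
\[
\E\frac{e^{\ii\omega y}}{(1-\ii\kappa y)^2}
=e^{\ii\omega g-\omega^2/2}\,\E\frac1{(1+\kappa\omega-\ii\kappa y)^2}.
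\]
Since $\omega\ge1$ and $(1+g)^2\le C(1+y^2)(1+z^2)$, the modulus is at most
\[
\frac1{2r}\,\E\frac1{1+\kappa^2(1+y^2)}\le\frac C{r\,(1+\kappa^2(1+g)^2)}
\le\frac Cr\,E_\kappa(1+g).
\]

It remains to remove the complement of $J$. For all $s>0$ we have
$|A|\le(s-g)^2+6$. By \eqref{e:TM} and \eqref{e:ratio},
$|B_\kappa|\le C\Omega^2(1+|s-g|)^3E_\kappa(1+g)$. Since $|s-g|\le|z|$,
\[
\int_{J^c}(1+|s-g|)^3\psi\le\E\bigl[(1+|z|)^3\mathbf 1_{|z|>\zeta}\bigr]
\le Ce^{-\zeta^2/4}\le C/r .
\]
Thus $|[A]|\lesssim1/r$ and $|[B_\kappa]|\lesssim E_\kappa(1+g)/r$. As $1+g\in J$,
\eqref{e:env} concludes the proof.
\end{proof}

We now prove the proposition. An index $j$ on $J,\psi,A,\St$ refers to $g=g_j$.
We write $B_j,H_j$ for the functions with $g=g_j$ and $\kappa=\kappa_j$, and all
functions of index $j$ are evaluated at $s_j$. Put
\[
h=q-q^\circ,\qquad W=W(q),\qquad \mu_j=\mu(s_j),\qquad
m_j=\gamma_j+|h_j|s_j+\sqrt{\pi_j}.
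\]
Since $\sum_j\pi_j=k$, we have $\sum_jm_j^2\le3W$.

\medskip\noindent\emph{Step 1: the signs.}
The vector $q$ is a function of $s$. By Proposition \ref{p:struct}(ii) and
\eqref{e:hol},
\begin{gather*}
\bar\Delta:=\E[\Delta(q)\mid s]=\sum_j(A_j-a_jB_j),\\
\Delta(q)-\bar\Delta=-\sum_j(2-q_j)g_j\bigl(y_j-s_j\tanh(g_js_j)\bigr).
\end{gather*}
Given $s$, the terms of the last sum are independent and centred. If
$g_j\le2\zeta$ and $s_j\in J_j$, the $j$th term has range
$2|2-q_j|g_js_j\lesssim m_j$. By Hoeffding's inequality, on $\mathcal E$ and outside
an event of probability $2e^{-x}$, the terms with $g_j\le2\zeta$ have a sum
$\lesssim\sqrt W$ in absolute value.

If $g_j>2\zeta$, then on $\mathcal E$ we have $y_j=s_j\ge\zeta$ and
$g_js_j(1-\tanh(g_js_j))\le e^{-g_js_j}\le1/r$. These terms contribute at most
$r^{-1}\sum_j(2+|h_j|s_j)\le3\sqrt W$. It remains to bound $\bar\Delta$.

\medskip\noindent\emph{Step 2: a vector field.}
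Use the coordinates $\eta_j=s_j+\log s_j$, which range over $\R$. Then
$\partial/\partial\eta_j=\mu_j\,\partial/\partial s_j$, and $\eta_j$ has density
$\mu_j\psi_j$. Since $(\log\psi)'\ge-s$ and $(\log\psi)''\ge-1$,
\[
\frac{d^2}{d\eta^2}\log(\mu\psi)
=\mu^2(\log\psi)''+\mu\mu'(\log\psi)'+\mu\mu''\ge-4 .
\]
So the law of $\eta$ satisfies the assumption of Lemma \ref{l:div}. All gradients
below are taken in $\eta$. Define the locally Lipschitz field
\[
v_j=\St_jA_j-a_j\,\St_jB_j .
\]
Because $a_j$ and $\kappa_j$ do not depend on $s_j$, equation \eqref{e:stein} gives,
almost surely on $\mathcal E$,
\[
\Div v=\sum_j\psi_j^{-1}\frac{\partial}{\partial s_j}(\mu_j\psi_jv_j)
=\bar\Delta-\sum_j\bigl([A_j]-a_j[B_j]\bigr)\mu_j^2 .
\]
Note that $|a_j|E_{\kappa_j}(s_j)=|q_j|s_j\mu_j$, and that $q_j^\circ s_j\lesssim1$
on $J_j$. By Lemma \ref{l:AB}(c),
\begin{equation}\label{e:bias}
|\bar\Delta-\Div v|\lesssim\frac1r\sum_j(1+|h_j|s_j)\le2\sqrt W
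\qquad\text{on }\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 3: the size of the field.}
We show that, almost everywhere on $\R^r$,
\begin{equation}\label{e:size}
\|v\|+\|\nabla v\|_{HS}\lesssim\sqrt W,\qquad\|\nabla\log W\|\le10 .
\end{equation}
If $s_j\notin J_j$, then $v_j$ and its gradient vanish. Let $s_j$ be interior to
$J_j$ and put
\[
N_j=|v_j|+|\partial v_j/\partial\eta_j|+|a_j|\bigl(|\St_jH_j|+2\pi_j|\St_jB_j|\bigr).
\]
We claim that $N_j\lesssim m_j$. We drop the index, and use
$\min(\kappa,1)\mu\le\sqrt\pi$, which follows from Proposition \ref{p:struct}(ii).
Lemmas \ref{l:stein} and \ref{l:AB}(a) give
\[
N\lesssim\gamma+\mu^2+|q|s\mu .
\]
If $g\ge1$ this suffices, because $\gamma=1$ and $q=h$. If $g<1\le\kappa$ it also
suffices, because $s\lesssim1$, $\mu\le\sqrt\pi$ and $q=1+h$. If $g<1$ and
$\kappa<1$, write
\[
A-aB_\kappa=(A-B_0)+(1-a)B_0-a(B_\kappa-B_0).
\]
Here $\pi\le\kappa^2s^2\lesssim\kappa$ and $a=(1+h)(1+\kappa^2s^2)$. Lemmas
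\ref{l:stein} and \ref{l:AB}(b) give
\[
N\lesssim g+(|1-a|+\kappa|a|)\mu^2\lesssim g+(|h|+\kappa)\mu^2\le m .
\]
This proves the claim, which bounds $v$ and the diagonal of $\nabla v$.

For $l\ne j$, differentiate $a_j=q_j(1+\kappa_j^2s_j^2)$ and $\St_jB_j$ by means of
Proposition \ref{p:struct}:
\[
\frac{\partial v_j}{\partial\eta_l}
=\frac{2(1+\kappa_j^2s_j^2)\St_jB_j}{s_j}\,\Pi_{jl}q_l\mu_l
+a_j\bigl(\St_jH_j+2\pi_j\St_jB_j\bigr)\frac{P_{jl}}{1+s_l}.
\]
The first fraction is $\lesssim1$ in absolute value, since
$|\St_jB_j|\lesssim E_{\kappa_j}$. As $\sum_j\Pi_{jl}^2=\pi_l$ and
$\sum_lP_{jl}^2\le1$,
\[
\sum_{j\ne l}\Bigl(\frac{\partial v_j}{\partial\eta_l}\Bigr)^2
\lesssim\sum_l\pi_lq_l^2\mu_l^2+\sum_jm_j^2\le2\|hs\|^2+2k+3W\le5W .
\]
This proves the first part of \eqref{e:size}.

By Proposition \ref{p:struct}(i), the derivative of $hs$ along a unit vector $u$
is $h\mu u-2\Pi(q\mu u)$. Its norm is at most $3\|hs\|+2\le5\sqrt W$. Therefore
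$\|\nabla W\|\le10W$, which is the second part.

\medskip\noindent\emph{Step 4: localization.}
Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$. For an integer $l$, put
\[
v^{(l)}=e^{-l/2}\chi(\log W-l)\,v .
\]
By \eqref{e:size}, $\|v^{(l)}\|+\|\nabla v^{(l)}\|_{HS}\lesssim1$ almost everywhere.
Lemma \ref{l:div}, applied to $v^{(l)}/(C\Lambda^C)$, shows that
$|\Div v^{(l)}|\lesssim1$ outside an event of probability $Ce^{-2\Lambda}$.

On $\mathcal E$, the point $\eta$ lies in a deterministic box whose sides are at
most $2\zeta+\log(1+2\zeta e^\Lambda)\le C\Lambda$. By \eqref{e:size},
$\lfloor\log W\rfloor+1$ takes at most $C\sqrt r\Lambda$ values on this box. A
union over these values of $l$ has probability at most
$C\sqrt r\Lambda e^{-2\Lambda}\le Ce^{-x}$. For $l=\lfloor\log W\rfloor+1$, the
cutoff equals one near $\eta$, so
\[
|\Div v|=e^{l/2}|\Div v^{(l)}|\lesssim\sqrt W .
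\]
Together with Step 1 and \eqref{e:bias}, this proves the proposition. \qed

\subsection{Proof of Proposition \ref{p:W}}
We bound $k$, $R$ and $\|(q-q^\circ)s\|$ in turn.

\medskip\noindent\emph{The dimension $k$.}
Let $\Pi_0$ be the orthogonal projector onto the deterministic space
$\{((1+g_j^2)^{1/2}f_j)_j:f\in F_k\}$. Let $\bar z_j$ be $z_j$ clipped to
$[-\zeta,\zeta]$, and put $\xi_j=(g_j\bar z_j+\bar z_j^2)/(1+g_j^2)^{1/2}$. We have
$y_j^2\le(1+g_j^2)(1+z_j^2)$ and $qy\perp F_ky$. So on $\mathcal E$, for $f\in F_k$,
\[
\sum_j(1+g_j^2)^{1/2}f_j\xi_j=\langle fy,z\rangle=\langle fy,z-qy\rangle
\le\sqrt{(1+\zeta^2)L(q)}\,\|f\|_* .
\]
That is, $\|\Pi_0\xi\|^2\le(1+\zeta^2)L(q)$.

The variables $\bar z_j$ and $\bar z_j^2$ are uncorrelated, with variances bounded
below since $\zeta\ge2$. Hence the independent variables $\xi_j$ have variances at
least $c$, and $\E\|\Pi_0\xi\|^2\ge ck$. The map $z\mapsto\|\Pi_0\xi\|$ is
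$(1+2\zeta)$-Lipschitz. By the Gaussian Poincar\'e and concentration inequalities,
$\|\Pi_0\xi\|\ge\sqrt{ck}-C\zeta\sqrt x$ with probability at least $1-e^{-x}$. Thus
$k\lesssim1+L(q)$.

\medskip\noindent\emph{The term $R$.}
For $f\in F_{k+1}$ let
\[
Z(f)=\sum_j\gamma_j^2\,\mathbf 1\{|f_jy_j-g_j|<\gamma_j/4\}.
\]
Each of these events has probability at most $1/2$. Indeed, if $|f_j|\ge1/2$, the
variable $f_jy_j-g_j$ has density at most one. Otherwise it is symmetric about a
mean of absolute value at least $\gamma_j/2$. Hence $\E Z(f)\le R/2$.

For fixed $y$, the indicators are determined by the position of $f$ relative to
$2r$ hyperplanes in dimension $k+1$. They form at most $(4r+1)^{k+1}$ patterns.
Symmetrization, Hoeffding's inequality and $\sum_j\gamma_j^4\le R$ give
\[
\E\sup_f\bigl(Z(f)-\E Z(f)\bigr)\le C\sqrt{R(k+1)\log(4r+1)} .
\]
By the bounded differences inequality, $\sup_fZ(f)\le R/2+C\sqrt{R(k+1)\Lambda}$
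with probability at least $1-e^{-x}$. For $f=\mathbf 1-q$ we have
$L(q)=\|fy-g\|^2\ge(R-Z(f))/16$. It follows that
$R\le C(L(q)+(k+1)\Lambda)\lesssim1+L(q)$.

\medskip\noindent\emph{The last term.}
The $j$th coordinate of $z-q^\circ y$ is $-g_j$ if $g_j<1$, and $z_j$ otherwise. On
$\mathcal E$, therefore,
\[
\|(q-q^\circ)s\|\le\|z-qy\|+\|z-q^\circ y\|\le\sqrt{L(q)}+\zeta\sqrt R .
\]
None of the exceptional events depends on $q$. \qed

\subsection{Proof of Proposition \ref{p:lower}}
Take $\sigma=1$. Both parts use the usual two-point argument. Suppose that at each
point of a set $G$ the procedure fails for at least one of two signals. Then one
of the two failure probabilities is at least half the integral over $G$ of the
smaller of the two densities.

(i) Let $g_0=\sum_ju_j$, and let $\rho$ be the residual of PLS with $k$ components
applied to the response $g_0$. It lies in the range of $X$, and $\rho\ne0$ since
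$k<d$. Put $v=\sqrt x\,\rho/\|\rho\|$ and consider the signals
$X\beta^*=\tau g_0\pm v$. At a given $Y$, the two values of
$L_k+\|\varepsilon\|^2$ differ by $4\langle v,2\tau g_0-X\hat\beta_k-Y\rangle$.

The fit is homogeneous of degree one in $Y$ and continuous at $g_0$. Let
$\tau\to\infty$ with $Y-\tau g_0$ in a fixed ball. Uniformly on this ball, the
difference above is $(4+o(1))\tau\sqrt x\|\rho\|$, and
$L_k=(1+o(1))\tau^2\|\rho\|^2$ for both signals. For large $\tau$, the number
$\Psi(Y)$ thus misses one of the two values by at least $\sqrt{x(L_k+1)}$. The
smaller density has total mass $2\PP(\mathcal N(0,1)>\sqrt x)\ge ce^{-x}$, and a
large enough ball carries half of it.

(ii) Here $d=1$, $L_0=\|\beta^*\|^2$ and $L_1=\|\varepsilon\|^2$. Take
$\beta^*=(\sqrt r\pm\sqrt x,0,\dots,0)$. Let $G$ be the set where
$|Y_1-\sqrt r|\le1$ and $|\|(Y_2,\dots,Y_r)\|-\sqrt r|\le1/4$. For large $r$, we
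have $|\|\varepsilon\|-\sqrt r|\le1/2$ on $G$ under both signals. So on $G$ the
choice $0$ loses at least $\sqrt x/2$ under the first signal, and the choice $1$
does so under the second. By the central limit theorem, for large $r$ the smaller
density gives $G$ a mass of at least $c\,\varphi(1+\sqrt x)\ge ce^{-x}$. \qed

\subsection{Proof of Proposition \ref{p:sure}}
Take $\sigma=1$, $b\ge10$, $\lambda=10b^2$, $X=\mathrm{diag}(\sqrt\lambda,1)$ and
$\beta^*=(0,b)$. With $\rho=\lambda^2Y_1^2/Y_2^2$, a direct computation gives
\[
\hat\pi_{1,1}=1-\hat\pi_{1,2}=\frac\rho{1+\rho},\qquad
\hat Q_1(\lambda)=-\frac{\lambda-1}{1+\rho},\qquad \hat Q_1(1)\ge0,
\]
and $\|Y-X\hat\beta_1\|^2=(1-1/\lambda)^2Y_2^2\rho/(1+\rho)$. The event
$\{|Y_2-b|\le1,\ 2\le\rho\le3\}$ has probability at least $c/b$. On it,
\eqref{e:dof} gives
\[
\mathrm{DoF}_1\le2-(\lambda-1)\frac{\rho-1}{(1+\rho)^2}\le2-\frac{\lambda-1}9 .
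\]
The criterion at $k=1$ is then at most $(b+1)^2+4-2(\lambda-1)/9<0$, whereas it is
nonnegative at $k=0$ and $k=2$. So $\check k=1$. On the same event
$L_1^{1/2}\ge\|Y-X\hat\beta_1\|-\|\varepsilon\|\ge b/2$. Hence
$\E L_{\check k}\ge cb$, and $b$ is arbitrary. \qed

\end{document}
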